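# MINIMAX REGRET OF HETEROGENEOUS FEDERATED BANDITS FOR ALL NUMBERS OF AGENTS, ARMS, AND ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In heterogeneous federated bandits, $N$ agents on a graph of diameter $D$ draw rewards from different distributions and must learn which of $K$ arms is best on average. The minimax regret over $T$ rounds was recently shown to be $\Theta(D+\sqrt{KT/N})$, provided that $N,K\le T$ and that $T$ is known. We remove these conditions and find that the formula changes. For all $N$, $K$, $T$, and $D$, the minimax regret on the hardest graph is $\Theta(\min\{T,\sqrt{KT/N}+D\Lambda\})$, where $\Lambda$ has order $1+(\log^*K-\log^*(ND/K))_+$. Our algorithm, Restarted Federated Selection (RFS), attains this rate without knowing $T$. We then refine the upper bound by measuring how many agents fit in a ball of each radius. The refined bound is optimal up to constants, for all parameters, on every tree, every planar graph, and every grid of fixed dimension. In particular, two trees with the same size and diameter can have minimax regrets that differ by a factor of order $\log^*K$.

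## 1 INTRODUCTION

In a heterogeneous federated bandit, each arm has a different reward distribution at each agent. The agents are judged by global means, which average the local means over the network. They must therefore exchange observations, and they continue to incur regret while these observations travel.

Pooling matters most when arms are numerous. A single agent cannot even try every arm when $K>T$, but the network makes $NT$ pulls and may still learn. With few samples per arm, however, the agents must repeatedly agree on which arms deserve more samples. Each agreement costs a trip across the graph.

Shi & Shen (2021) and Zhu et al. (2021) studied this problem with a server and with gossip. Later algorithms improved the regret, reduced communication, or covered adversarial rewards (Zhang et al., 2025a;b; Hu et al., 2026; Qiu et al., 2026). The closest work is Anonymous (2027). It proves that the minimax regret is $\Theta(D+\sqrt{KT/N})$ on every connected graph when $2\le N,K\le T$. Its algorithm, Adaptive Federated Elimination (AFE), takes $T$ as an input, and its analysis uses $N,K\le T$ to absorb logarithmic terms. This leaves open the range $T<K<NT$, in which only the network as a whole can try every arm. We show that a new cost appears in this range.

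**The minimax rate for all parameters.** We determine the worst-case minimax regret for every $N$, $K$, $T$, and $D$. The waiting term is $D\Lambda$, where $\Lambda$ counts how many logarithms bring $K$ down to $\max\{4,ND/K\}$. RFS attains this rate at all horizons simultaneously. When $K\le T$, the factor $\Lambda$ is absorbed, so our theorem contains the earlier one and also removes its need for a known horizon, an extension left open by Anonymous (2027).

**Adaptivity to the graph.** Suppose that most agents lie in a small ball. Arms with large gaps can then be discarded inside that ball, without waiting for the remaining agents. A branching version of RFS does this at all scales at once. It replaces $D\Lambda$ by $D+W$, where $W$ is an explicit function of the sizes of balls.

**Tightness and comparison.** The refined bound has a matching lower bound on every graph that excludes a fixed minor or has bounded doubling dimension. Section 5 gives an example in which $D+\sqrt{KT/N}=o(T)$, yet every protocol has linear regret. On another tree with the same size and diameter, the regret is $o(T)$. The diameter alone therefore does not determine the minimax rate.

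Appendix G relates our techniques to earlier ones.

## 2 PROBLEM SETUP

We use the model of Anonymous (2027), but allow all $N,K\ge2$ and $T\ge1$. The agents are the vertices of a connected undirected graph $G$ with diameter $D$. In round $t$, agent $v$ pulls an arm $A_v(t)\in[K]$, observes a reward in $[0,1]$, and sends arbitrary messages to its neighbors. These messages arrive at the end of the round. Rewards are independent, and arm $i$ at agent $v$ has a fixed unknown distribution with mean $\mu_{iv}$. We write

$$\mu_i=\frac1N\sum_v\mu_{iv},\qquad \Delta_i=\max_{i'}\mu_{i'}-\mu_i,\qquad R_v(T)=\sum_{t=1}^T\Delta_{A_v(t)}.$$

The minimax regret is

$$\mathfrak R(G,K,T)=\inf_\pi\sup_\nu\max_v\mathbb E^\pi_\nu R_v(T),$$

where $\pi$ ranges over protocols and $\nu$ over instances with a unique best arm. Our algorithms use $N$, $K$, $D$, identifiers, neighbor lists, a common clock, and private randomness. Our lower bounds also allow knowledge of $G$ and $T$ and shared randomness.

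Define the iterated logarithms $\ell_0=K$ and $\ell_{p+1}=\max\{1,\log_2\ell_p\}$, and set

$$\lambda(x)=\min\{p\ge1:\ell_p\le\max\{4,x\}\},\qquad M=\frac{ND}K,\qquad \Lambda=\lambda(M).\tag{1}$$

The ratio $M$ is the number of samples per arm that the network collects while one message crosses it. Let $\log^*x$ be the number of base-two logarithms needed to bring $x$ to at most $1$. Then $\Lambda$ differs from $(\log^*K-\log^*M)_+$ by at most a constant. The letter $C$ denotes absolute constants, and $\log$ is the natural logarithm.

## 3 RESTARTED FEDERATED SELECTION

RFS maintains one arm $c$, called the incumbent. Agents pull it whenever they are not sampling. Epoch $j=1,2,\dots$ starts again from all $K$ arms and finds a new incumbent whose expected gap is $O(\varepsilon_j)$, where $\varepsilon_j=2^{-j}$. No deletion is permanent, so no confidence level depends on $T$.

### 3.1 Estimating global means

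RFS works with lists of slots. Each slot holds an arm, and several slots may hold the same arm. For a list of $k$ slots and a real $n\ge1$, the operation ESTIMATE$(n)$ samples for $u=\lceil kn/N\rceil$ rounds.

In each of these rounds, each agent is independently active with probability $kn/(Nu)$. An active agent picks a uniform slot and pulls its arm. It then increments its counter for that slot with probability equal to the reward. The agents flood their counters for $D$ further rounds. With $X_x$ the total count of slot $x$, they all compute

$$\widehat\mu_x=\min\{1,X_x/n\}.\tag{2}$$

This is a thinned version of the estimator in AFE.

### 3.2 Screening and selection

An epoch has two parts. Screening overwrites arms that look clearly worse than the incumbent with copies of the incumbent. This makes the list cheap to sample. Selection then shrinks the list to one slot in $r=r_j=\lambda(4^{-j}M)$ steps. Its list sizes and sample sizes are

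$$k_r=K,\quad n_r=4^j\ell_r,\qquad k_p=\lceil K/\ell_p^3\rceil,\quad n_p=4^j\ell_p^2\quad(0\le p<r).\tag{3}$$

In particular, $k_0=1$. Ties are broken by slot index, so all agents keep the same list.

**Algorithm 1** Restarted Federated Selection (RFS)

Set $c=1$. For $j=1,2,\dots$:

1. Put arm $i$ in slot $i$ for every $i\in[K]$.
2. *Screening.* For $h=1,\dots,j$, run ESTIMATE$(3\cdot4^h(j-h+6))$. Put arm $c$ in every slot $x$ with $\widehat\mu_c-\widehat\mu_x>2\cdot2^{-h}$.
3. *Selection.* For $p=r_j,\dots,1$, run ESTIMATE$(n_p)$ and keep the $k_{p-1}$ slots with the largest estimates.
4. Make the arm in the remaining slot the new incumbent $c$.

## 4 MINIMAX OPTIMALITY

### 4.1 Main theorem

Let $\mathcal G(N,D)$ be the set of connected graphs with $N$ vertices and diameter $D$.

**Theorem 4.1 (Minimax rate for all parameters).** *For all $N,K\ge2$, $T\ge1$, and $1\le D<N$,*

$$\max_{G\in\mathcal G(N,D)}\mathfrak R(G,K,T)=\Theta\Big(\min\Big\{T,\ \sqrt{KT/N}+D\Lambda\Big\}\Big),\tag{4}$$

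*with absolute constants. RFS satisfies the upper bound on every $G\in\mathcal G(N,D)$, for all $T$ simultaneously.*

The factor $\Lambda$ matters only when there are few samples per arm. Elsewhere, the earlier formula holds on every graph.

**Corollary 4.2 (Range of the earlier formula).** *Suppose that $K\le T$, or that $K\ell_p^2\le NT$ for some fixed $p\ge1$. Then every connected graph satisfies*

$$\mathfrak R(G,K,T)=\Theta\big(\min\{T,\ D+\sqrt{KT/N}\}\big),$$

*and RFS attains this rate. In the second case, the constants depend on $p$.*

### 4.2 Upper bound

In epoch $j$, the incumbent has expected gap $O(\varepsilon_j)$. After screening, so does a uniformly chosen slot, and selection preserves this property. The epoch lasts $O(4^jK/N+D(\Lambda+j))$ rounds, so it costs

$$O\big(2^jK/N+2^{-j}D(\Lambda+j)\big).$$

The first term is largest in the last epoch, where it is $O(\sqrt{KT/N})$. The second sums to $O(D\Lambda)$. Appendix C gives the details.

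Only sums of small counters need to travel, so RFS also works with short messages.

**Proposition 4.3 (Short messages).** *Suppose that each message is a string of $B\ge1$ bits, and that the agents are given a rooted spanning tree of depth at most $D$. A version of RFS has regret at most*

$$C\big(\sqrt{KT/N}+D(\Lambda+p)+K\ell_p/B\big)$$

*for all $p\ge1$ and all $T$. For $3\le D<N$, some graph in $\mathcal G(N,D)$ forces regret $\Omega(\min\{T,K/B\})$ with such messages.*

### 4.3 Lower bound

The main difficulty is that nearby agents can adapt to each other in every round. On a homogeneous instance, a large clique could find the best arm without waiting for anyone else.

We use heterogeneity to prevent this. Take two distant sets of agents. One arm is good on both sets, and every other arm is good on just one of them, chosen at random. From either side, the best arm looks like half of the other arms.

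Divide time into blocks too short for any agent to hear new observations from both sets. Suppose that the best arm has been pulled at most $x$ times before a block. A change of measure bounds its expected number of pulls in that block, on this event, by $2\cdot3^xM$. Its pull count thus grows by a bounded number of exponentiations per block, and the agents need $\Omega(\Lambda)$ blocks to find it. Appendix D gives the proof.

## 5 GRAPH-DEPENDENT GUARANTEES

Theorem 4.1 describes the hardest graph of a given diameter. We now give a bound for each graph, show that it is tight on broad classes, and evaluate it on an example.

### 5.1 Graph-dependent upper bound

For an integer $\rho\ge1$, define

$$\phi(\rho)=\min_{o\in[N]}\frac{|\{v:\operatorname{dist}(o,v)\ge\rho\}|}{N},\qquad W=\max_{\rho\ge1}\ \phi(\rho)\min\{T,\rho\Lambda\}.\tag{5}$$

Thus $\phi(\rho)$ is the fraction of agents that remain far from the best possible center. Since $\phi(1)\ge1/2$ and $\phi(D+1)=0$, we have $\frac12\min\{T,\Lambda\}\le W\le\min\{T,D\Lambda\}$.

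**Theorem 5.1 (Regret of Branching RFS).** *On every connected graph, for all $N,K\ge2$ and all $T\ge1$ simultaneously, Branching RFS satisfies*

$$\max_v\mathbb ER_v(T)\le C\min\big\{T,\ \sqrt{KT/N}+D+W\big\}.$$

A selection step inside a small ball is fast, but it is biased by the agents left out. The tolerable bias depends on the unknown gaps. Branching RFS therefore tries several radii at each late step and follows all resulting lists in parallel. The number of lists grows exponentially, but the samples needed per list fall much faster. Appendix B specifies the algorithm.

### 5.2 Tightness for decomposable graphs

For $\beta\ge1$, call $G$ *$\beta$-decomposable* if the following holds for every $z>0$. There is a random partition of the vertices into clusters of diameter at most $z$ in the metric of $G$, such that each ball of radius $z/\beta$ lies in one cluster with probability at least $1/2$.

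Connected graphs with no $K_h$ minor are $O(h^2)$-decomposable (Klein et al., 1993; Fakcharoenphol & Talwar, 2003). Graphs whose metric has doubling dimension $d$ are $O(d+1)$-decomposable (Gupta et al., 2003).

**Theorem 5.2 (Matching lower bound).** *Every $\beta$-decomposable connected graph satisfies $\mathfrak R(G,K,T)\ge W/(512\beta)$. Consequently, for all $N,K\ge2$ and $T\ge1$,*

$$\mathfrak R(G,K,T)=\Theta\Big(\min\big\{T,\ \sqrt{KT/N}+D+W\big\}\Big),$$

*where the lower constant depends only on $\beta$ and the upper constant is absolute. This covers every tree, every planar graph, and every grid of fixed dimension.*

### 5.3 Comparison with existing bounds

Let $n\to\infty$ and set

$$\kappa=\log^*n,\qquad N=n^2,\qquad D=n,\qquad K=\lceil n^3/\kappa\rceil,\qquad T=n\kappa.$$

Then $\sqrt{KT/N}=\Theta(n)$ and $\Lambda=\Theta(\kappa)$. We compare two trees in $\mathcal G(N,D)$.

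The *broom* is a path on $n$ vertices with all other agents attached to one end. It has $\phi(2)\le1/n$, so $W=O(\kappa)$. The *double broom* is a path on $n-1$ vertices with the other agents attached evenly to both ends. It has $\phi(\lceil n/2\rceil)=\Omega(1)$, so $W=\Theta(T)$.

Table 1: Orders of the bounds on two trees with equal size and diameter.

| Quantity | Broom | Double broom |
|---|---|---|
| $D+\sqrt{KT/N}$, evaluated outside its proved range | $n$ | $n$ |
| Upper bound of Theorem 4.1 | $n\kappa$ | $n\kappa$ |
| Minimax regret (Theorems 5.1 and 5.2) | $n$ | $n\kappa$ |

The earlier formula thus fails by a factor of order $\log^*K$ on the double broom. The analysis of AFE would not cover the broom either. Its remainder $\sqrt{KD/N}\sqrt{\log(eK)}\log(eNT)$ (Anonymous, 2027, equation (6)) exceeds $T$ on this sequence.

## 6 CONCLUSION

We determined the worst-case minimax regret of heterogeneous federated bandits with no restriction on $N$, $K$, or $T$, and attained it without knowing the horizon. We also determined the minimax regret of each graph with bounded decomposition parameter.

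Some questions remain. On an arbitrary graph outside the range of Corollary 4.2, our bounds can differ by a factor $O(\min\{\beta,\Lambda\})$, which is at most $O(\log^*K)$. Proposition 4.3 leaves an iterated logarithm between its bounds. Our results also concern worst-case rewards only, and we do not prove the gap-dependent guarantees that AFE enjoys.

## AI use statement

This paper, including its proofs, was produced by an AI system.

## Reproducibility statement

Section 3 and Appendix B define the algorithms, and Appendices C to F contain the proofs. Apart from standard inequalities, they use only the decomposition theorems stated in Section 5.2 and the disjointness bound stated in Appendix F.

## A GUIDE TO THE APPENDICES

| Main text | Location |
|---|---|
| Theorem 4.1 and Corollary 4.2, upper bounds | Appendix C |
| Theorem 4.1 and Corollary 4.2, lower bounds | Appendix D |
| Theorems 5.1 and 5.2 | Appendices B and E |
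| Proposition 4.3 | Appendix F |

Let $\Delta_{(s)}$ be the $s$-th smallest gap of the instance, so $\Delta_{(1)}=0$. For a list $\mathcal L$, let $\Delta^{[s]}(\mathcal L)$ be the average of its $s$ smallest gaps, counted with multiplicity. Let $g_j$ be the gap of the incumbent during epoch $j$, let $\bar g_j=\mathbb Eg_j$, and let $L_j$ be the length of that epoch.

All timetables are deterministic. We may therefore bound the regret through round $T$ by the full regret of all epochs that have started. Regret never exceeds $T$, so the upper-bound proofs assume $K\le NT$. We often use the elementary implication

$$\ell_p\ge4\ \Longrightarrow\ \ell_{p+1}\le\ell_p/2\quad\text{and, if }p\ge1,\quad \ell_{p-1}=2^{\ell_p}\ge\ell_p^2.\tag{6}$$

## B FULL SPECIFICATION OF BRANCHING RFS

The agents first flood their neighbor lists for $D$ rounds, after which they all know $G$. For $0\le\theta\le1/4$, let $\operatorname{rad}(\theta)$ be the least integer $\rho\ge1$ with $\phi(\rho+1)\le\theta$. By a common rule, the agents fix a ball $V_\theta$ of radius $\operatorname{rad}(\theta)\le D$ that contains at least $(1-\theta)N$ agents. The mean of any arm over $V_\theta$ is within $\theta$ of its global mean.

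In epoch $j$, put

$$\tau_j=4^jK/N+2^{j/2}D,\qquad q=\max\{p:1\le p<\Lambda,\ \ell_p\ge64^j\}.$$

If no such $q$ exists, the agents run the epoch of Algorithm 1, padded with pulls of the old incumbent to at least $\tau_j$ rounds.

Otherwise, they run screening and the selection steps $r_j,\dots,q+1$. Note that $q<\Lambda\le r_j$. Let $A$ be the set of distinct arms in the resulting list of $k_q$ slots. A branching phase of $\lceil15\tau_j\rceil$ rounds follows.

**Tasks.** There is one task for each word of length $d\in[q]$ over the $j$ letters $2^{-2},\dots,2^{-j-1}$. Its parent is the word without the last letter. Its input is the output of its parent, or $A$ if $d=1$.

A task of length $d$ with last letter $\theta$ performs step $p=q-d+1$ inside $V_\theta$. It estimates its input arms and outputs the best $k_{p-1}$ of them, or all of them if there are fewer. It also nominates a uniformly random arm of its output.

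**Sampling.** The task places its input in $k_p$ slots. Spare slots hold $c$ and are excluded from the ranking. It samples for $u=\lceil(2j)^dk_pn_p/|V_\theta|\rceil$ rounds. In each round, each agent of $V_\theta$ is active for this task with probability $k_pn_p/(|V_\theta|u)\le(2j)^{-d}$. Active agents behave as in Section 3.1, and estimates are given by (2) with $n=n_p$.

These probabilities sum over all tasks to at most $\sum_dj^d(2j)^{-d}\le1$. Each agent can thus use one fresh draw per round to serve at most one task. An agent that serves no task pulls $c$.

**Timing.** Tasks of length one start at once. After sampling, the center of $V_\theta$ collects the counters in $\operatorname{rad}(\theta)$ rounds, computes the output and the nominee, and floods them. A child with last letter $\theta'$ starts sampling $\operatorname{rad}(\theta)+2\operatorname{rad}(\theta')$ rounds later. Its agents know the input by then, because $V_\theta$ and $V_{\theta'}$ intersect. Tasks that cannot finish within the phase are skipped.

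**Final comparison.** After $D$ more rounds, all agents know all nominees. Together with $c$, these fit in $Q=2^{jq}$ slots, since $\sum_{d=0}^qj^d\le(j+1)^q\le Q$. Spare slots hold $c$. The agents run ESTIMATE$(4^jQ)$, and the slot with the largest estimate gives the new incumbent.

## C UPPER BOUNDS FOR RFS

### C.1 Estimation and selection

Let $e_x$ be $\widehat\mu_x$ minus the global mean of the arm in slot $x$. The next two lemmas are conditional on the history before the operation.

**Lemma C.1 (Concentration).** *ESTIMATE$(n)$ satisfies $\mathbb P(|e_x|>z)\le2e^{-nz^2/3}$ for all $z>0$, and $\mathbb E\exp(ne_x^2/6)\le3$. The same holds for a task of Appendix B, with means over $V_\theta$ in place of global means.*

*Proof.* Let $\mu$ be the mean in question. The count $X_x$ is a sum of independent Bernoulli variables with total mean $n\mu\le n$. For $z\le1$, Bernstein's inequality gives

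$$\mathbb P(|X_x/n-\mu|>z)\le2\exp\Big(-\frac{nz^2}{2+2z/3}\Big)\le2e^{-nz^2/3}.$$

The first claim follows because $|e_x|\le\min\{1,|X_x/n-\mu|\}$. Integrating the tail gives $\mathbb E\exp(ne_x^2/6)\le1+\int_1^\infty2y^{-2}dy=3$. □

**Lemma C.2 (One selection step).** *Run ESTIMATE$(n)$ on a list $\mathcal L$ of $k$ slots, and let $\mathcal L'$ consist of the $k'$ slots with the largest estimates. For every $1\le s\le k'$,*

$$\mathbb E\Delta^{[s]}(\mathcal L')\le\Delta^{[s]}(\mathcal L)+2\eta,\qquad\eta=\sqrt{6\log(3k/k')/n}.$$

*Proof.* Let $U$ be $s$ slots of $\mathcal L$ with the smallest gaps, and suppose that $m$ of them are dropped. Then $\mathcal L'\setminus U$ has $k'-s+m\ge m$ slots. If $m>0$, choose the $m$ of these with the smallest absolute errors. Their absolute errors sum to at most

$$\frac m{k'-s+m}\sum_{x\in\mathcal L'}|e_x|\le\frac s{k'}\sum_{x\in\mathcal L'}|e_x|.$$

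Pair the chosen slots with the dropped slots of $U$. In each pair, the retained slot has an estimate at least as large. Its gap therefore exceeds that of its partner by at most the sum of their absolute errors. Hence, for every $m\ge0$,

$$\Delta^{[s]}(\mathcal L')\le\Delta^{[s]}(\mathcal L)+\frac1s\sum_{x\in U}|e_x|+\frac1{k'}\sum_{x\in\mathcal L'}|e_x|.$$

Let $z$ be the expectation of the last term. Jensen's inequality and Lemma C.1 give

$$e^{nz^2/6}\le\frac1{k'}\sum_{x\in\mathcal L}\mathbb E\exp(ne_x^2/6)\le\frac{3k}{k'},$$

so $z\le\eta$. The set $U$ is fixed, and in the same way $\mathbb E|e_x|\le\sqrt{6\log(3)/n}\le\eta$ for each $x\in U$. □

### C.2 Screening

**Lemma C.3 (Effect of screening).** *Condition on the history before epoch $j$, and write $g=g_j$.*

*(a) After $h\in\{0,\dots,j\}$ screening steps, every slot has expected gap at most $g+6\cdot2^{-h}$.*

*(b) The list $\mathcal L$ after screening satisfies $\mathbb E\Delta^{[s]}(\mathcal L)\le\Delta_{(s)}+g/32$ for all $s\in[K]$.*

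*Proof.* Slot $c$ always holds arm $c$. Fix a slot $i$, and call step $h$ faulty if $|e_i|$ or $|e_c|$ exceeds $2^{-h}$. By Lemma C.1, this has conditional probability at most $4e^{-(j-h+6)}$. These bounds sum over $h$ to less than $1/32$.

For (a), let $y_h$ be the expected positive part of the slot's gap minus $g$ after step $h$. An arm with gap above $g+4\cdot2^{-h}$ is overwritten unless step $h$ is faulty. Thus $y_h\le4\cdot2^{-h}+y_{h-1}/32$. Since $y_0\le1$, induction gives $y_h\le6\cdot2^{-h}$.

For (b), an arm $i$ with $\Delta_i\le g$ is overwritten only in a faulty step. If $\Delta_i>g$, overwriting lowers the gap. In both cases, slot $i$ ends with expected gap at most $\Delta_i+g/32$. Averaging over the $s$ best arms proves the claim. □

### C.3 The schedule

**Lemma C.4 (Properties of the schedule).** *Let $\eta_p$ be the value of $\eta$ in selection step $p$ of epoch $j$.*

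*(a) $r_j\le\lambda(M)+2j$, and $\lambda(x)\le p+\ell_p/x$ for all $x>0$ and $p\ge1$.*

*(b) $k_p\le6K/\ell_p^3$ for $1\le p<r_j$, and $\sum_{p=1}^{r_j}k_pn_p\le7\cdot4^jK+KM$.*

*(c) $k_p/k_{p-1}\le8^{\ell_p}$ for $1\le p\le r_j$, and $\sum_{p=1}^{r_j}\eta_p\le15\varepsilon_j$.*

*Proof.* By (6), $\lambda(x/2)\le\lambda(x)+1$, which gives the first claim of (a). If $\lambda=\lambda(x)>p$, then $\ell_{\lambda-1}>\max\{4,x\}$. Hence $\ell_p\ge2^{\lambda-1-p}x\ge(\lambda-p)x$, which gives the second.

Write $r=r_j$. For $1\le p<r$, we have $\ell_p>4$. By (6), the sums of $1/\ell_p$ and of $\ell_p^{-1/2}$ over this range are at most $1/2$ and $2$.

Since $\ell_p^3\le\ell_1^3\le5K$, we get $k_p\le6K/\ell_p^3$ and $k_pn_p\le6\cdot4^jK/\ell_p$ in this range. Also $k_rn_r=4^jK\ell_r\le4^{j+1}K+KM$. This proves (b).

Finally, $k_p/k_{p-1}\le\ell_{p-1}^3\le8^{\ell_p}$, so $\log(3k_p/k_{p-1})\le4\ell_p$. Thus $\eta_r\le5\varepsilon_j$, and $\eta_p\le5\varepsilon_j\ell_p^{-1/2}$ for $p<r$. This proves (c). □

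### C.4 Proof of the minimax upper bound

Apply Lemmas C.3(b), C.2, and C.4(c) with $s=1$. They give

$$\bar g_{j+1}\le\bar g_j/32+30\varepsilon_j.\tag{7}$$

Since $\bar g_1\le1$, induction yields $\bar g_j\le64\varepsilon_j$.

Next fix an agent and consider its pulls in epoch $j$. A pull of the incumbent costs $\bar g_j$ in expectation. In screening step $h$, the agent is active in $3\cdot4^h(j-h+6)K/N$ rounds on average. By Lemma C.3(a), each such pull costs at most $\bar g_j+12\cdot2^{-h}$ in expectation. The excess over $\bar g_j$ sums to at most $C2^jK/N$.

After screening, the average gap of the list has expectation at most $\bar g_j+6\varepsilon_j$. Lemma C.2 with $s=k'$ shows that step $p$ raises this expectation by at most $2\eta_p$, because $\Delta^{[k']}$ is at most the average gap. Every pull during selection thus costs at most $\bar g_j+36\varepsilon_j$ in expectation. Altogether,

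$$\mathbb E[\text{regret in epoch }j]\le L_j(\bar g_j+36\varepsilon_j)+C2^jK/N.\tag{8}$$

The epoch has $j+r_j$ operations, each lasting at most $kn/N+D+1$ rounds. The last screening step alone lasts at least $4^jK/N$ rounds. By Lemma C.4 and $KM\le ND$,

$$4^jK/N\le L_j\le C\big(4^jK/N+D(\Lambda+j)\big).$$

Let $J$ be the last epoch that starts by round $T$. Either $J=1$ or $4^{J-1}K/N\le T$, so in both cases $2^J\le2\sqrt{NT/K}$. Summing (8) gives

$$\mathbb ER_v(T)\le C\sum_{j\le J}\Big(\frac{2^jK}N+2^{-j}D(\Lambda+j)\Big)\le C\big(\sqrt{KT/N}+D\Lambda\big).\qquad\square$$

*Proof of Corollary 4.2.* Lemma D.2 gives the lower bound, so it suffices to bound $D\Lambda$. Lemma C.4(a) gives $D\Lambda\le pD+K\ell_p/N$. The last term is at most $\sqrt{KT/N}$ when $K\ell_p^2\le NT$.

Now let $K\le T$. We may assume $\Lambda\ge2$. Then $D<K\ell_1/N$, and (6) gives $\Lambda\le\ell_1$. Using also $D<N$,

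$$D\Lambda\le(K\ell_1/N)^{3/4}N^{1/4}\ell_1\le CK/\sqrt N\le C\sqrt{KT/N}.\qquad\square$$

## D LOWER BOUNDS

The history through round $t$ consists of all random seeds and all actions, rewards, and messages up to that round. Let $n_i(t)$ count the pulls of arm $i$ by all agents through round $t$.

### D.1 Causality and the two known terms

The first two lemmas adapt Lemmas D.2 to D.4 of Anonymous (2027) to arbitrary starting times and parameters.

**Lemma D.1 (Causality).** *Suppose that two instances agree at all agents within distance $h-1$ of $v$. Given a common history through round $t_0$, the actions of $v$ in rounds $t_0+1,\dots,t_0+h$ have the same law under both.*

*Proof.* Couple the later rewards wherever the instances agree. By induction on $m\le h-1$, every agent within distance $h-1-m$ of $v$ has the same information under both instances after round $t_0+m$. The information of $v$ after round $t_0+h-1$ determines its actions through round $t_0+h$. □

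**Lemma D.2 (Statistical and diameter terms).** *Every connected graph satisfies*

$$\mathfrak R\ge\tfrac1{32}\min\{T,\sqrt{KT/N}\}\qquad\text{and}\qquad\mathfrak R\ge\tfrac18\min\{T,D\}.$$

*Proof.* When all rewards are Bernoulli with mean $1/2$, some arm $i$ has $\mathbb En_i(T)\le NT/K$. Raise its mean everywhere by $\alpha=\frac18\min\{1,\sqrt{K/(NT)}\}$. By the chain rule, the KL divergence between the two laws of the history is at most $4\alpha^2NT/K\le1/16$. By Pinsker's inequality, arm $i$ receives an expected fraction at most $1/K+1/4\le3/4$ of the pulls in the new instance. Some agent thus has expected regret at least $\alpha T/4$.

For the second bound, put $h=\lceil D/2\rceil$ and take two vertices at distance $D$. Every agent is at distance at least $h$ from one of them. So one of the two, say $v$, has at least $N/2$ agents at distance $h$ or more. For $i\in\{1,2\}$, let arm $i$ pay $1$ at these agents, and let all other rewards be $0$. Both instances have suboptimal gaps of at least $1/2$. By Lemma D.1, in one of them $v$ misses the best arm in at least half of its first $\min\{T,h\}$ rounds on average. □

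### D.2 The iterated-logarithm term

**Lemma D.3 (Two separated sets).** *Let $S_0$ and $S_1$ be sets of at least $m\ge1$ agents each, with $\operatorname{dist}(S_0,S_1)=\rho\ge1$. Then*

$$\mathfrak R(G,K,T)\ge\frac m{32N}\min\{T,\rho\Lambda\}.$$

*Proof.* We have $m\le N/2$ and $\rho\le D$, so Lemma D.2 covers $\Lambda\le2$. Assume $\Lambda\ge3$. We may take $m$ to be an integer and shrink both sets to size $m$. Put $h=\lceil\rho/2\rceil$. Since $2(h-1)<\rho$, every agent is at distance at least $h$ from one of the sets.

*Instances.* Draw independent fair bits $\sigma_1,\dots,\sigma_K$. In the reference instance, arm $i$ is Bernoulli with mean $1/4$ on $S_{\sigma_i}$ and mean $3/4$ elsewhere. Fix a protocol, and let $\mathbb Q$ be the joint law of the bits and the history.

Define $\mathbb P_i$ in the same way, except that arm $i$ has mean $3/4$ everywhere. Under $\mathbb P_i$, arm $i$ is the unique best arm, and all other gaps equal $m/(2N)$. Let $\mathbb P$ draw $I$ uniformly from $[K]$ and then follow $\mathbb P_I$.

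*One block.* We claim that, for every agent $v$, every $x\ge0$, and $t_0<t\le t_0+h$,

$$\mathbb P\big(A_v(t)=I,\ n_I(t_0)\le x\big)\le\frac{2\cdot3^x}K.\tag{9}$$

Choose $b\in\{0,1\}$ with $\operatorname{dist}(v,S_b)\ge h$. Fix $i$ and all bits other than $\sigma_i$, and compare $\mathbb P_i$ with $\mathbb Q(\cdot\mid\sigma_i=b)$. The two instances differ only in arm $i$ on $S_b$.

Each pull of arm $i$ has likelihood ratio at most $3$, so a history through round $t_0$ has likelihood ratio at most $3^{n_i(t_0)}$. Given that history, Lemma D.1 shows that $A_v(t)$ has the same law under both instances. Integrating over the histories and the other bits gives

$$\mathbb P_i\big(A_v(t)=i,\ n_i(t_0)\le x\big)\le3^x\,\mathbb Q(A_v(t)=i\mid\sigma_i=b)\le2\cdot3^x\,\mathbb Q(A_v(t)=i).$$

Averaging over $i$ proves (9).

*Iteration.* Put $u=\lfloor(\Lambda-1)/2\rfloor\ge\Lambda/4$ and $x_a=\ell_{\Lambda-1-2a}$ for $0\le a\le u$. By (1) and (6),

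$$x_0>\max\{4,M\},\qquad x_{a+1}=2^{2^{x_a}}\ge16^{x_a},\qquad x_u\le K.$$

In particular, $x_a\ge a+4$, $x_a\ge Nh/K$, and $x_{a+1}-x_a\ge x_a6^{x_a}$.

Let $a<u$ with $(a+1)h\le T$. Sum (9) over the $Nh$ pulls in rounds $ah+1,\dots,(a+1)h$, and apply Markov's inequality. This gives

$$\mathbb P\big(n_I(ah)\le x_a,\ n_I((a+1)h)>x_{a+1}\big)\le\frac{2\cdot3^{x_a}Nh/K}{x_{a+1}-x_a}\le2^{1-x_a}\le2^{-a-3}.$$

Since $n_I(0)=0$, a union bound shows that $\mathbb P(n_I(ah)>x_a)\le1/4$ whenever $a<u$ and $ah\le T$.

For $a<u$, we also have $K\ge16^{x_a}$, so $2\cdot3^{x_a}/K\le1/4$. A second use of (9) now gives $\mathbb P(A_v(t)=I)\le1/2$ for every $t\le\min\{T,uh\}$. The expected regret of $v$ under $\mathbb P$ is therefore at least $\frac m{4N}\min\{T,uh\}$, and $uh\ge\rho\Lambda/8$. Some instance in the mixture has at least this regret. □

### D.3 Proof of the minimax lower bound

For $D=1$, take two disjoint sets of $\lfloor N/2\rfloor\ge N/4$ agents in the complete graph.

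For $D\ge2$, take the double broom. It is a path on $D-1$ vertices whose two ends share the other $N-D+1$ agents as leaves, as evenly as possible. Each end receives at least $a=\lfloor(N-D+1)/2\rfloor\ge1$ leaves, and the diameter is $D$.

Put $f=\lfloor D/3\rfloor$. For each end, form a set from its leaves and the $f$ nearest path vertices. The two sets are at distance $D-2f\ge D/3$. Each has at least $a+f\ge N/4$ agents, because $N\le3f+2a+2$.

In both cases, Lemma D.3 gives $\mathfrak R\ge\min\{T,D\Lambda\}/384$. Together with Lemma D.2, this proves the lower bound in (4). □

## E GRAPH-DEPENDENT BOUNDS

### E.1 The gap profile

Fix an instance. For $0\le p<\Lambda$, the size $k_p=\lceil K/\ell_p^3\rceil$ is the same in every epoch. Define

$$s_p=\lceil k_p/2\rceil,\qquad\gamma_p=\Delta_{(s_p)},\qquad\rho_p=\operatorname{rad}(\gamma_p/8),\qquad t_p=\sum_{p<p'<\Lambda}\rho_{p'}.$$

The gaps $\gamma_p$ are nondecreasing in $p$, with $\gamma_0=0$. For $\tau\ge0$, let $p(\tau)$ be the least $p$ with $t_p\le\tau$, and put $\gamma(\tau)=\gamma_{p(\tau)}$. This function is nonincreasing. We will show that branching for time of order $\tau$ reaches gaps of order $\gamma(\tau)$.

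**Lemma E.1 (Area under the profile).** $\int_0^T\gamma(\tau)\,d\tau\le16W$.

*Proof.* The minimality of $\operatorname{rad}$, together with $\phi(1)\ge1/2$, gives $\phi(\rho_p)>\gamma_p/8$. Hence $\gamma_p\min\{T,\rho_p\Lambda\}\le8W$. For every $p$, either $\gamma_p\le8W/T$ or $\gamma_p\rho_p\le8W/\Lambda$.

For $1\le p<\Lambda$, the function $\gamma$ equals $\gamma_p$ on $[t_p,t_{p-1})$, an interval of length $\rho_p$. It vanishes from $t_0$ on. Intervals of the first kind contribute at most $8W$ to the integral over $[0,T]$. There are fewer than $\Lambda$ intervals of the second kind, so these also contribute at most $8W$. □

### E.2 Cost of an epoch

**Lemma E.2 (Length and regret).** *Epoch $j$ of Branching RFS has length $\tau_j\le L_j\le C\tau_j$. Its expected regret at each agent is at most $C\tau_j(\bar g_j+\varepsilon_j)$. A task of length $d$ samples for at most $1+8^{1-d}K/N$ rounds.*

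*Proof.* Consider a task of length $d$, which performs step $p=q-d+1$. By (6), $\ell_p\ge\ell_q^d\ge64^{jd}$. Lemma C.4(b) and $2j\le2^j$ then give

$$(2j)^dk_pn_p\le6K\,8^{jd}/\ell_p\le6K\,8^{-d}.$$

Since $|V_\theta|\ge3N/4$, the last claim follows. It also follows that each agent makes at most $K/N$ active pulls for all tasks together, in expectation.

The final comparison uses $4^jQ^2\le16^{jq}\le\ell_1\le K$ samples in expectation. Charging regret one for each active pull in the tasks and in this comparison costs at most $2K/N$ per agent.

We next count the ordinary selection steps. For this count only, put $q=0$ if $q$ does not exist. Then either $q=\Lambda-1$ or $\ell_{q+1}<64^j$. In the first case, Lemma C.4(a) gives $r_j-q\le1+2j$. In the second, (6) gives $r_j-q\le1+6j$. The ordinary operations thus take at most $C(4^jK/N+jD)\le C\tau_j$ rounds, which proves the length bound.

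All pulls not yet charged are covered by the proof of (8). The regret bound follows because $2^jK/N\le\varepsilon_j\tau_j$. □

### E.3 Progress of an epoch

**Lemma E.3 (Gap of the next incumbent).** $\bar g_{j+1}\le\bar g_j/8+4\gamma(\tau_j)+C\varepsilon_j$.

*Proof.* If the epoch does not branch, (7) applies. Otherwise put $a=\min\{q,p(\tau_j)\}$ and $s=s_a\le k_q$. Let $y$ be the value of $\Delta^{[s]}$ on the list of $k_q$ slots from which $A$ is formed. Lemmas C.2 to C.4 give

$$\mathbb Ey\le\gamma(\tau_j)+\bar g_j/32+30\varepsilon_j.\tag{10}$$

Condition on the history before the branching phase. We show that, with probability at least $1-\varepsilon_j$, the final comparison includes an arm with gap at most $4y+6\varepsilon_j$.

If $g_j\le2y$, the incumbent is such an arm, so assume $g_j>2y$. At least $s/2$ slots have gap at most $2y$. None of them holds $c$, so they hold distinct arms. Let $F\subseteq A$ be the set of these arms.

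*A chain of tasks.* Let $a'=\max\{a,1\}$. For $p=q,\dots,a'$, let $\theta_p$ be the largest letter not exceeding $\max\{\gamma_{p-1}/4,\varepsilon_j/2\}$. Then

$$\gamma_{p-1}/8\le\theta_p\le\gamma_{p-1}/4+\varepsilon_j/2.\tag{11}$$

Consider the tasks given by the prefixes of the word $(\theta_q,\dots,\theta_{a'})$. This word depends only on the instance and the epoch.

The steps with $p\ge a+2$ have radii at most $\rho_{p-1}$. If such steps exist, then $a=p(\tau_j)$, and their radii sum to at most $t_a\le\tau_j$. At most two other steps remain, each with radius at most $D$. Each task accounts for at most four times its radius in communication. By Lemma E.2, the chain finishes within

$$5(\tau_j+2D)+2K/N\le15\tau_j$$

rounds. All its tasks are therefore executed.

The last output has at most $k_{a'-1}\le\lceil s/4\rceil$ arms. For $a\le1$, this holds because $k_0=1$. For $a\ge2$, (6) gives $\ell_{a-1}\ge64\ell_a$, so $k_{a-1}\le6K/\ell_{a-1}^3\le k_a/8\le s/4$.

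*Exceptional events.* Call an estimate in step $p$ accurate if it is within $\varepsilon_j$ of the mean over $V_{\theta_p}$. An accurate estimate is within $\theta_p+\varepsilon_j$ of the global mean. By Lemma C.1, each estimate is inaccurate with conditional probability at most $\delta_p=2\exp(-\ell_p^2/3)$. Since $\ell_p\ge64$,

$$\delta_p\le\delta_pk_p/k_{p-1}\le8^{\ell_p}\delta_p\le1/\ell_p.$$

We exclude three events along the chain:

1. More than half of the arms of $F$ receive an inaccurate estimate at some step.
2. Some step $p$ has at least $k_{p-1}/2$ inaccurate estimates.
3. Some step $p$ outputs exactly $k_{p-1}$ arms and nominates one whose estimate in that step is inaccurate.

Markov's inequality bounds the probability of each of the first two by $2\sum_{p=1}^q1/\ell_p$. Nominees are uniform, so the third has probability at most $\sum_{p=1}^q1/\ell_p$. The total is at most $10\cdot64^{-j}\le\varepsilon_j$.

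*A good nominee.* Outside these events, at least $\lceil s/4\rceil$ arms of $F$ never receive an inaccurate estimate. If none of them is dropped, they fill the last output, whose nominee then has gap at most $2y$.

Otherwise one of them is dropped in some step $p$. That step outputs exactly $k_{p-1}$ arms, each with an estimate at least as large. Every accurately estimated arm in this output has gap at most

$$z=2y+2\theta_p+2\varepsilon_j.$$

These arms include the nominee, and there are more than $k_{p-1}/2$ of them. They are distinct, so $\gamma_{p-1}\le z$. By (11), $z\le2y+z/2+3\varepsilon_j$. Hence $z\le4y+6\varepsilon_j$, as required.

The best arm in the final comparison thus has expected gap at most $4\mathbb Ey+7\varepsilon_j$. By Lemma C.2 with $s=k'=1$, the comparison loses at most $2\varepsilon_j\sqrt{6\log(3Q)/Q}\le6\varepsilon_j$. Substituting (10) completes the proof. □

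### E.4 Proof of Theorem 5.1

Learning the graph costs at most $D$, so assume $T>D$. Let $J$ be the last epoch that starts by round $T$. As before, $2^J\le2\sqrt{NT/K}$, which gives

$$\sum_{j\le J}\tau_j\varepsilon_j\le C\big(\sqrt{KT/N}+D\big).\tag{12}$$

We have $\sqrt2\,\tau_j\le\tau_{j+1}\le4\tau_j$. Multiplying Lemma E.3 by $\tau_{j+1}$ gives

$$\tau_{j+1}\bar g_{j+1}\le\tfrac12\tau_j\bar g_j+C\tau_j\big(\gamma(\tau_j)+\varepsilon_j\big).$$

Summing over $j<J$ and rearranging yields

$$\sum_{j\le J}\tau_j\bar g_j\le2\tau_1+C\sum_{j<J}\tau_j\big(\gamma(\tau_j)+\varepsilon_j\big).$$

For $j<J$, the intervals $(\tau_j/\sqrt2,\tau_j]$ are disjoint and lie in $[0,T]$. Since $\gamma$ is nonincreasing, Lemma E.1 gives $\sum_{j<J}\tau_j\gamma(\tau_j)\le CW$. The other terms, including $\tau_1=2\tau_1\varepsilon_1$, are covered by (12). Summing the regret bound of Lemma E.2 over $j\le J$ proves the theorem. □

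### E.5 Proof of Theorem 5.2

Let $\rho$ attain the maximum in (5), and write $\phi=\phi(\rho)>0$. Draw the random partition with $z=\rho/2$. Following Rao (1999), color each cluster red or blue by an independent fair coin.

Let $S_0$ contain the red agents whose ball of radius $\rho/(2\beta)$ lies in their cluster. Let $S_1$ contain all blue agents. These sets are at distance greater than $\rho/(2\beta)$.

At least $\phi N^2$ ordered pairs $(u,v)$ satisfy $\operatorname{dist}(u,v)\ge\rho$. Such agents always lie in different clusters, so $\mathbb P(u\in S_0,\ v\in S_1)\ge1/8$. Some outcome therefore has $|S_0||S_1|\ge\phi N^2/8$, and then both sets have at least $\phi N/8$ agents. Lemma D.3 gives

$$\mathfrak R\ge\frac\phi{256}\min\Big\{T,\frac{\rho\Lambda}{2\beta}\Big\}\ge\frac W{512\beta}.$$

Lemma D.2 supplies the other two terms, and Theorem 5.1 supplies the upper bound. □

## F SHORT MESSAGES

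*Proof of Proposition 4.3.* Run Algorithm 1 with $M'=D\min\{N,B\}/K$ in place of $M$. In ESTIMATE$(n)$, add the counters along the tree modulo $2^w$, where $w=\lceil\log_2(2n)\rceil$. A sum wraps around only if $X_x\ge2n$, and then $|X_x/n-\mu|\ge1$. The inequality $|e_x|\le\min\{1,|X_x/n-\mu|\}$ still holds, so Lemma C.1 is unchanged.

Write each counter with its least significant bit first. Every bit of a sum then depends only on input bits in the same or earlier positions. An agent can therefore forward each chunk of $B$ bits one round after its children do. The root broadcasts its decision as a mask of $k$ bits. Communication in one operation takes at most $2D+2+k(w+1)/B$ rounds.

The quantity $k(w+1)$ is at most $CjK$ in each screening step and at most $CjK+KM'$ in the first selection step. In a later step $p$, it is at most $CjK/\ell_p$ by Lemma C.4(b). Since $KM'\le D\min\{N,B\}$,

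$$L_j\le C\big(4^jK/N+D(\lambda(M')+j)+j^2K/B\big).$$

The argument of Appendix C.4 gives regret at most $C(\sqrt{KT/N}+D\lambda(M')+K/B)$. Finally, $\lambda(M')=\max\{\Lambda,\lambda(DB/K)\}$, and Lemma C.4(a) gives $D\lambda(DB/K)\le pD+K\ell_p/B$.

For the lower bound, we use the following result of Razborov (1992). Two parties hold subsets of $[K]$ that share at most one element. Deciding whether the subsets intersect, with shared randomness and error at most $1/3$, requires $c_0K$ bits for an absolute constant $c_0>0$.

For $D\ge3$, the double broom has an edge with at least $N/4$ agents on each side. Let each party simulate one side, with deterministic rewards given by the indicator of its subset. A common element is then the unique best arm, and all other gaps are at least $1/4$.

Put $h=\min\{T,\lfloor c_0K/(4B)\rfloor\}$. If $h=0$ or $K$ is bounded by a constant, Lemma D.2 proves the claim. Otherwise suppose that a protocol has regret below $h/12$ on every instance. The parties simulate $h$ rounds using $2Bh\le c_0K/2$ bits. They take the action of a fixed agent in a uniformly random one of these rounds, and check with $O(\log K)$ bits whether it lies in both subsets.

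This test never accepts disjoint subsets, and it accepts intersecting ones with probability at least $2/3$. For large $K$, it uses fewer than $c_0K$ bits, which is a contradiction. □

## G FURTHER RELATED WORK

Iterated logarithms are known in centralized problems with limited adaptivity. Goyal & Saks (2010) show that computing the OR of $n$ noisy bits with $O(n)$ queries needs $\Omega(\log^*n)$ rounds. Agarwal et al. (2017) and Jin et al. (2019) obtain such round complexities for arm identification. The schedule (3) follows their accelerated forms of median elimination (Even-Dar et al., 2006). Their models allow no adaptation within a batch and do not charge regret. What we add is the control of regret by an incumbent, the branching over radii, and a lower bound that permits communication in every round.

Tao et al. (2019) and Karpov & Zhang (2024) prove trade-offs between time and global communication rounds for collaborative best-arm identification. The latter already use heterogeneous instances against locally adaptive agents. Our instance is a noisy form of set disjointness, and its behavior resembles the round lower bounds of Sağlam & Tardos (2013) for sparse sets.

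For homogeneous rewards, Barnea et al. (2025) prove individual regret bounds with an additive term $D\log K+K$, as well as bounds that are free of the diameter or use short messages. In the heterogeneous model, Zhang et al. (2025b) bound the number of bits sent, Hu et al. (2026) give anytime guarantees, and Qiu et al. (2026) treat adversarial rewards. Their regret bounds contain logarithmic factors, so they do not determine the rates in Theorems 4.1 and 5.2.
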